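\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DIST}{\mathrm{DIST}}
\title{The cost of a poor initialization in factored optimization with distance estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Qiao's adaptive gradient descent minimizes $f(UU^T)$ over $U\in\R^{n\times r}$, where $f$ is smooth and strongly convex with condition number $\kappa$. Its guarantee needs a starting point within a small relative radius $\rho$ of the rank-$r$ solution, and estimates of the squared distance to that solution with relative error $\delta\le1/2$. We study how these two assumptions trade against each other, for all algorithms that evaluate $f$ and $\nabla f$ only at points $UU^T$ and face worst-case estimation errors. If $\kappa\ge200$, $16/\kappa\le\rho^2\le r/9$ and $n\ge r+\kappa\rho^2$, then halving the distance takes $\exp(\Omega(\delta^2r\kappa\rho^2))$ queries, even with randomization. A deterministic algorithm matches this bound when $\delta$ is fixed, and also when $\rho\le1/4$ and $\delta\ge\kappa^{-1/3}$. The match is up to the constant in the exponent and a polynomial factor independent of $n$. With exact distances, only the polynomial factor remains, at every radius. For fixed $\delta>0$ and $\kappa\to\infty$, the cost becomes exponential in $r$ at $\rho=(1+o(1))\sqrt{8/\kappa}$.
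\end{abstract}

\section{Introduction}
Let $f$ be an $m$-strongly convex and $M$-smooth function of a symmetric $n\times n$ matrix, and let $\kappa=M/m$. We study the problem
$$\mathrm{minimize}\ f(X)\quad\text{subject to}\quad X\succeq0$$
when its solution $X^*=U^*U^{*T}$ has rank $r$. Factored methods work instead with
$$\mathrm{minimize}\ g(U)=f(UU^T)\quad\text{over}\quad U\in\R^{n\times r}.$$

Qiao \cite{qiao} chooses the step size of gradient descent on $g$ from an estimate of the distance $\DIST(U,U^*)$. The convergence theorem of \cite{qiao} makes two assumptions. First, $\DIST(U_0,U^*)\le\rho\,\sigma_r(U^*)$ with $\rho=1/(100\kappa\tau)$, where $\tau=\sigma_1(X^*)/\sigma_r(X^*)$. Second, the squared distance is known up to a relative error $\delta=1/2$.

The tests in \cite{qiao} also succeed from distant starting points, and that paper suggests that the first assumption is unnecessary. This is plausible, because a distance estimate is global information: an algorithm that has one can never mistake a spurious local minimum for the solution. We ask how far this information can enlarge the radius. Our results are the following.

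\begin{enumerate}
\item \emph{A lower bound.} Suppose $\kappa\ge200$, $16/\kappa\le\rho^2\le r/9$ and $n\ge r+\kappa\rho^2$. Consider any randomized algorithm that sees $f(UU^T)$, the full matrix $\nabla f(UU^T)$ and a distance estimate with worst-case error, at points $U$ of its choice. It needs $\exp(\Omega(\delta^2r\kappa\rho^2))$ queries to halve the distance (Theorem 1).

\item \emph{A matching algorithm.} This exponent is attained when $\delta$ is fixed, and also when $\rho\le1/4$ and $\delta\ge\kappa^{-1/3}$. With exact distances, the number of queries is polynomial in the problem parameters and independent of $n$, from any starting point (Theorem 2).

\item \emph{The critical radius.} For fixed $\delta>0$ and large $\kappa$, the cost is exponential in $r$ already at $\rho=(1+o(1))\sqrt{8/\kappa}$. Below $(1-o(1))\sqrt{8/\kappa}$, the step size of \cite{qiao}, with different constants, converges linearly (Theorems 1 and 3).
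\end{enumerate}

\subsection{Comparison with existing results}
The radius $1/(100\kappa\tau)$ comes from \cite{bks}. Park et al.\ \cite{park} obtained a radius of order $1/\sqrt\kappa$ for the asymmetric problem. Bi, Zhang and Lavaei \cite{bzl} proved a Polyak--\L ojasiewicz inequality up to about $1.82/\sqrt\kappa$, assuming only restricted isometry. Zhang and Zhang \cite{zz} found the exact conditioning at which a given point can be a spurious critical point. Theorem 3 is a supporting result, which combines their angle argument with the step-size calculation of \cite{qiao}.

Spurious points obstruct local search. They do not bound the cost of an algorithm that can restart, use eigenvectors of $\nabla f$, or measure distances. Other work removes the obstruction by increasing the rank \cite{zhang,as}, whereas we keep the rank at $r$. We know of no published query lower bound for this problem in terms of the initial radius or the accuracy of distance estimates, and of no upper bound like Theorem 2.

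The lower bound uses two known techniques. One is smooth convex interpolation \cite{thg,alm}. The other is hiding a random solution by concentration of measure, in the tradition of \cite{ny}; it was applied to inexact function values in \cite{sv,rl}. Here the values and gradients are exact and $f$ is strongly convex, so the solution has to be hidden by the rank constraint.

\subsection{Roadmap}
Section 2 fixes the model and Section 3 describes the algorithm. The theorems are stated in Section 4, interpreted in Section 5 and proved in Section 6. Section 7 returns to the tests of \cite{qiao}, and Section 8 says what remains open.

\section{Preliminaries}
We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The letters $c,C$ denote positive universal constants. Let
$$\DIST(U,V)=\min_{R^TR=I}\|U-VR\|,\qquad D(U)=\DIST(U,U^*),$$
and let $G(U)=\nabla f(UU^T)U=\frac12\nabla g(U)$. A \emph{factor} is a matrix $Z=U^*R$ with $R$ orthogonal. If $Z$ is a factor nearest to $U$, then $U^TZ$ is symmetric.

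Put $S^*=\nabla f(X^*)$. Optimality gives $S^*\succeq0$ and $S^*U^*=0$. Rescaling $U$ and $f$, we assume $m=1$ and $\sigma_r(X^*)=1$. The starting point then satisfies $D(U_0)\le\rho$. Define
$$\Gamma=\kappa(\tau+\rho^2)+\|S^*\|_2.$$

A \emph{query} at $U\in\R^{n\times r}$ returns $f(UU^T)$, $\nabla f(UU^T)$ and a number $\hat D(U)$ such that
\begin{equation}\label{est}
|\hat D(U)^2-D(U)^2|\le\delta D(U)^2,\qquad 0\le\delta\le1/2.
\end{equation}
As in \cite{qiao}, nothing else is assumed about the error. An algorithm may use $U_0,\kappa,\rho,\delta,\Gamma$, the eigenvalues of $X^*$ and the value $f(X^*)$. It \emph{halves the distance} if it outputs $U$ with $D(U)\le\rho/2$. The model includes the method of \cite{qiao}, its variants with momentum or preconditioning, and projected gradient descent onto positive semidefinite matrices of rank at most $r$.

A \emph{net} of a subspace of dimension $N$ means a $1/2$-net of its unit sphere with at most $5^N$ points. If the projection of $\Delta$ onto the subspace has length at least $a$, some net point $u$ satisfies $\ip{u}{\Delta}\ge7a/8$. Hence
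\begin{equation}\label{net}
\|\Delta-au\|^2\le\|\Delta\|^2-\tfrac34a^2.
\end{equation}

\section{Descent with Distance Estimates}
Assume $\kappa\rho^2\ge2$ and put
$$\beta=\frac1{40\sqrt\kappa}\le\frac\rho{50},\qquad J=\lfloor\rho^2/\beta^2\rfloor,\qquad \ell=16\Gamma.$$
The algorithm rests on one observation. If a short run of gradient descent makes no progress, then the negative eigenvectors of $\nabla f$ capture part of the error. We enumerate guesses for that part, and we continue until the accumulated progress is large enough for the estimates to detect.

\medskip\noindent\textbf{Subspaces at $U$.}
Starting from $U$, take $\lceil(400\ell)^2\rceil$ projected gradient steps on $g/2$, with step size $1/\ell$, in the ball of radius $\beta$ around $U$. Let $U_+$ be the endpoint of the shortest step. Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $\nabla f(U_+U_+^T)$, in increasing order of eigenvalue.

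For $1\le j\le\min\{n,J\}$, let $\mathcal V_j$ be spanned by $U_+-U$ and the matrices $w_iu^T$ with $i\le j$ and $u\in\R^r$. Its dimension is at most $jr+1\le2jr$.

\medskip\noindent\textbf{The list $\mathcal L(U,s)$.}
For an integer $s\ge1$, put $U$ in the list and compute the subspaces at $U$. For each $j$, proceed as follows.
\begin{itemize}
\item If $jr<s$, add the list $\mathcal L(U+\beta\sqrt j\,u,\ s-jr)$ for every $u$ in a net of $\mathcal V_j$.
\item If $jr\ge s$, split $\mathcal V_j$ into at most $\lceil jr/s\rceil\le2jr/s$ orthogonal pieces of dimension at most $2s$. Add the point $U+\beta\sqrt{s/(2r)}\,u$ for every $u$ in a net of each piece.
\end{itemize}

\noindent\textbf{Rounds.}
First replace $\delta$ by $\max\{\delta,1/(r\kappa\rho^2)\}$, which preserves \eqref{est}. Start at $U_0$ and repeat one of the two rounds below. Every listed point is queried. As soon as any query returns $\hat D^2\le\rho^2/8$, stop and output the queried point.

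At the current point $U$, we say that $U'$ \emph{passes} if
$$\hat D(U')^2\le\hat D(U)^2-4\delta\rho^2.$$

\emph{Round A.} Take $s=\lceil30000\,\delta r\kappa\rho^2\rceil$ and move to any point of $\mathcal L(U,s)$ that passes.

\emph{Round B, for $\rho\le1/4$.} Take $s=\lceil180000\,\delta^2r\kappa\rho^2\rceil$.
\begin{enumerate}
\item For each $U'\in\mathcal L(U,s)$, project $U'-U$ onto $\mathcal H=\{V:U^TV\text{ is symmetric}\}$. Rescale the nonzero projections to norm $\rho$, and call them \emph{directions}.
\item If $\delta<\rho^2$, query $U+\sqrt\delta\,wu^T$ for each of the at most $r$ left singular vectors $w$ of each direction, and each $u$ in a net of $\R^r$. If one of these points passes, move there and end the round.
\item Choose the direction $V$ that maximizes $\hat D(U-V)$, and move to $U+\delta V$.
\end{enumerate}

\section{Theorems}
\begin{thm}[Lower bound]
Let $0<\varepsilon\le1$ and $0<\delta\le1/2$, and suppose
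$$\kappa\ge\frac{200}\varepsilon,\qquad \frac{8(1+\varepsilon)}\kappa\le\rho^2\le\frac r9,\qquad n\ge r+\kappa\rho^2.$$
If a randomized algorithm makes at most $T$ queries and halves the distance with probability at least $1/2$ on every instance, then
$$T+1\ge\tfrac18\exp\big(c\min\{\varepsilon,\delta^2\}\,r\kappa\rho^2\big).$$
This holds even among instances with $\nabla f(X^*)=0$ and $\tau\le5/4$.
\end{thm}

\begin{thm}[Upper bound]
Suppose $\kappa\rho^2\ge2$ and $0\le\delta\le1/2$. The algorithm of Section 3 halves the distance in at most $Cr^4\Gamma^6e^{C\Lambda}$ queries, where
$$\Lambda=\begin{cases}
\delta r\kappa\rho^2&\text{with Round A},\\
\delta^2r\kappa\rho^2+r&\text{with Round B, if }\rho\le1/4,\\
\delta^2r\kappa\rho^2&\text{with Round B, if }\rho\le1/4\text{ and }\delta\ge\min\{\rho^2,\kappa^{-1/3}\}.
\end{cases}$$
\end{thm}

\begin{thm}[Below the critical radius]
Suppose $\rho^2<8\kappa/(\kappa^2+6\kappa+1)$, so that
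$$\theta=1-\frac{\kappa+1}{2\sqrt\kappa}\cdot\frac\rho{\sqrt{2-\rho^2}}>0.$$
Let $U_{k+1}=U_k-\eta_kG(U_k)$, stopping if $D(U_k)=0$, with
$$\eta_k=\frac\theta{16\Gamma}+\frac{\theta\,\hat D(U_k)^2}{4\|G(U_k)\|^2}.$$
Then $D(U_{k+1})^2\le\big(1-\frac{3\theta^2}{64\Gamma}\big)D(U_k)^2$ for all $k$.
\end{thm}

\section{Analysis}
\emph{The radius.} Fix $\varepsilon\in(0,1)$, take the tolerance $\delta=1/2$ of \cite{qiao}, and let $\kappa$ be large. If $\kappa\rho^2\le8(1-\varepsilon)$, then $\theta\ge\varepsilon/3$, and Theorem 3 halves the distance in $O(\Gamma/\varepsilon^2)$ steps for every $r$. If $\kappa\rho^2=8(1+\varepsilon)$ and $n\ge r+16$, every algorithm needs $e^{\Omega(\varepsilon r)}$ queries. So the radius in \cite{qiao} can be enlarged from $1/(100\kappa\tau)$ to asymptotically $\sqrt{8/\kappa}$, and no further at polynomial cost.

Farther out, take $\kappa\ge200$, $16/\kappa\le\rho^2\le r/9$ and $n\ge r+\kappa\rho^2$. The cost is then $\exp(\Theta(r\kappa\rho^2))$ up to polynomial factors. In particular, it is exponential in $\kappa$ for $r=1$ and $\rho=1/3$. Projected gradient descent on $X$ solves the same instances at rate $1-1/\kappa$, so this cost comes entirely from keeping the rank at $r$.

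\emph{The accuracy.} Suppose in addition that $\rho\le1/4$ and $\delta\ge\kappa^{-1/3}$. The exponent is then $\Theta(r\kappa(\delta\rho)^2)$. Dividing the estimation error by ten has the same effect on its order as starting ten times closer.

At every radius, $\delta\le1/(r\kappa\rho^2)$ gives polynomial cost. To reach a distance $\epsilon$, enlarge $\kappa$ to at least $8$ and apply Theorem 2 repeatedly until $\kappa\rho^2<2$. Then $\theta\ge1/3$, and Theorem 3 finishes in $O(\Gamma\log(1/\epsilon))$ steps.

\emph{Scope.} The hard functions have Lipschitz gradients but are not quadratic. The errors in Theorem 1 are a fixed function of the query point; independent unbiased errors could be averaged away. Theorem 2 is a complexity bound, and its constants are too large for practical use.

\section{Proof}
We begin with three lemmas. The first collects standard inequalities.

\begin{lem}\label{basic}
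Let $U\in\R^{n\times r}$ and let $Z$ be any factor. Put $\Delta=Z-U$, $E=UU^T-X^*$ and $S=\nabla f(UU^T)$. Then $\|E\|\ge0.9\,D(U)$, and
\begin{gather}
-2\ip{G(U)}{\Delta}=\ip SE+\ip S{\Delta\Delta^T},\label{id}\\
\ip SE\ge\ip{S-S^*}E\ge\max\Big\{\|E\|^2,\ \frac{\|S-S^*\|^2}\kappa,\ \frac{2\sqrt\kappa}{\kappa+1}\|E\|\,\|S-S^*\|\Big\}.\label{coco}
\end{gather}
If $\|U-Z\|\le2\rho$ and $\|U'-Z\|\le2\rho$, then $\|G(U)-G(U')\|\le16\Gamma\|U-U'\|$.
\end{lem}
\begin{proof}
The first claim follows from $\|E\|^2\ge2(\sqrt2-1)\sigma_r(X^*)D(U)^2$, which holds for all $U$ \cite[Lemma 5.4]{tu}. Identity \eqref{id} follows from $-U\Delta^T-\Delta U^T=E+\Delta\Delta^T$.

For \eqref{coco}, note that $\ip{S^*}E=\ip{S^*}{UU^T}\ge0$. The first two terms in the maximum come from strong convexity and cocoercivity. The third comes from
$$(\kappa+1)\ip{S-S^*}E\ge\kappa\|E\|^2+\|S-S^*\|^2,$$
which is \cite[Theorem 2.1.12]{nes}.

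On the ball of radius $2\rho$ around $Z$, we have $\|U\|_2\le\sqrt\tau+2\rho$ and $\|S\|_2\le\|S^*\|_2+4\kappa\rho(\sqrt\tau+\rho)$. So the Lipschitz constant of $G$ there is at most
$$\|S^*\|_2+4\kappa\rho(\sqrt\tau+\rho)+2\kappa(\sqrt\tau+2\rho)^2\le16\Gamma.\qedhere$$
\end{proof}

The second lemma is the interpolation theorem of \cite{thg,alm}. We include its short proof.

\begin{lem}\label{interp}
Let $L>0$. Suppose a nonempty, possibly infinite, family of triples $(X_i,v_i,P_i)$ satisfies
\begin{equation}\label{ic}
v_i\ge v_j+\ip{P_j}{X_i-X_j}+\frac1{2L}\|P_i-P_j\|^2\quad\text{for all }i,j.
\end{equation}
Then some convex $L$-smooth function $\phi$ has $\phi(X_i)=v_i$ and $\nabla\phi(X_i)=P_i$ for all $i$.
\end{lem}
\begin{proof}
The function $\psi(P)=\sup_i\{\ip P{X_i}-v_i+\frac1{2L}\|P-P_i\|^2\}$ is closed and $1/L$-strongly convex. By \eqref{ic}, the supremum at $P_j$ is attained at $i=j$. Thus $\psi(P_j)=\ip{P_j}{X_j}-v_j$ and $X_j\in\partial\psi(P_j)$. The convex conjugate of $\psi$ has the required properties.
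\end{proof}

The third lemma bounds the effect of the rotation in $\DIST$.

\begin{lem}\label{rot}
Let $\rho\le1/4$ and $D(U)\le\rho$. Let $Z$ be a factor nearest to $U$, and put $\Delta=Z-U$. If $U^TV$ is symmetric and $\|V\|\le\rho$, then
$$0\le\|\Delta+V\|^2-D(U-V)^2\le2\|\Delta^TV\|^2.$$
\end{lem}
\begin{proof}
Put $K=Z^T(U-V)$. The middle expression equals $\max_R2\ip K{R-I}$ over orthogonal $R$, so it is nonnegative. Let $K_s$ and $K_a$ be the symmetric and skew parts of $K$. Since $Z^TU$ and $U^TV$ are symmetric, $\|K_a\|\le\|\Delta^TV\|$. For a unit vector $x$,
$$x^TKx=\|Zx\|^2-\ip{Zx}{(\Delta+V)x}\ge\|Zx\|(\|Zx\|-2\rho)\ge\tfrac12.$$
Using $R+R^T-2I=-(R-I)^T(R-I)$ and $K_s\succeq I/2$, we obtain
$$2\ip K{R-I}\le2\|K_a\|\,\|R-I\|-\tfrac12\|R-I\|^2\le2\|K_a\|^2.\qedhere$$
\end{proof}

\subsection{The lower bound}
\textbf{Step 1: a random solution.}
Let $d=\max\{1,\lfloor\kappa\rho^2/16\rfloor\}$, so that $\kappa\rho^2/32\le d\le n-r$. Put $N=\max\{d,r\}$. If $N\le2$, then $r\kappa\rho^2\le128$ and the theorem is trivial for small $c$. So assume $N\ge3$, and set
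$$k=\min\{d,r,N-1\}\ge\tfrac23\min\{d,r\},\qquad b^2=\frac{\rho^2}k\le\frac32\max\Big\{\frac{32}\kappa,\frac19\Big\}\le\frac14.$$

Let $B_0\in\R^{d\times r}$ have its first $k$ diagonal entries equal to $b$ and all other entries zero. Draw $O$ uniformly from $SO(N)$. Put $B=OB_0$ if $d\ge r$, and $B=B_0O$ otherwise. Then $\|B\|=\rho$ and $\|B\|_2=b$. Since $k<N$, the matrices $B$ and $-B$ have the same law.

A function on $SO(N)$ that is $1$-Lipschitz in the Frobenius norm deviates from its mean by more than $u$ with probability at most $2e^{-(N-2)u^2/24}$ \cite[Theorem 5.17]{meckes}. The map $O\mapsto B$ is $b$-Lipschitz, and $(N-2)k\ge2dr/9$. So for every $1$-Lipschitz $F$,
\begin{equation}\label{conc}
\Pr\big(|F(B)-\mathbb EF(B)|>u\rho\big)\le2e^{-dru^2/108}.
\end{equation}

With row blocks of sizes $r$, $d$ and $n-r-d$, define
$$U_0=\begin{pmatrix}I\\0\\0\end{pmatrix},\qquad U_B=\begin{pmatrix}I\\B\\0\end{pmatrix},\qquad \Pi=\mathrm{diag}(0,I_d,0).$$
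Put $X_0=U_0U_0^T$, $X_B=U_BU_B^T$ and $E_B=X_B-X_0$. Then
$$\|E_B\|^2=(2+b^2)\rho^2,\qquad \ip\Pi{E_B}=\rho^2.$$
The nonzero eigenvalues of $X_B$ lie in $[1,5/4]$ and do not depend on $B$. We leave this instance unscaled. The start is admissible, because $\DIST(U_0,U_B)\le\rho\le\rho\,\sigma_r(U_B)$. A successful output must be within $\frac\rho2\sigma_r(U_B)<0.6\rho$ of $U_B$.

\medskip\noindent\textbf{Step 2: points that reveal nothing.}
For $X=UU^T$ with $U\in\R^{n\times r}$, write
$$Y=X-X_0,\qquad y=\|Y\|,\qquad t=\ip\Pi X,\qquad x=\ip Y{E_B}.$$
If $\tilde U$ consists of the last $n-r$ rows of $U$, then $y^2=\|U^TU-I_r\|^2+2\|\tilde U\|^2$. Therefore
\begin{equation}\label{rank}
0\le t\le y^2/2.
\end{equation}
This is where the rank constraint enters. Let $\gamma=\sqrt{\varepsilon/32}$, and let $\mathcal G_B$ be the set of such $X$ with
$$|x|\le y^2/8+\gamma\rho y.$$

In block notation, $x=2\ip{Y_{21}}B+\ip{X_{22}}{BB^T}$. The second term lies between $0$ and $b^2t\le y^2/8$. The first has mean zero and is $\sqrt2y$-Lipschitz in $B$. By \eqref{conc}, each fixed $U$ satisfies
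\begin{equation}\label{blind}
\Pr(UU^T\notin\mathcal G_B)\le2e^{-c\varepsilon dr}.
\end{equation}

\medskip\noindent\textbf{Step 3: the objective.}
We construct $f_B$ with minimizer $X_B$ whose values and gradients on $\mathcal G_B$ are those of
\begin{equation}\label{decoy}
f_0(X)=4\|X-X_0\|^2-4\ip\Pi X.
\end{equation}
Apply Lemma \ref{interp} with $L=\kappa-1$ to the triples
$$\big(X,\ \tfrac72y^2-4t,\ 7Y-4\Pi\big)\ \ (X\in\mathcal G_B),\qquad \big(X_B,\ -2\rho^2-\tfrac12\|E_B\|^2,\ -E_B\big).$$
Triples of the first kind come from one convex $7$-smooth quadratic, so they satisfy \eqref{ic} among themselves.

To compare such a triple with the last one, put $q=7/L<1/25$ and expand:
$$\frac1{2L}\|7Y-4\Pi+E_B\|^2=q\big(\tfrac72y^2+x-4t\big)+\frac1{2L}\|E_B-4\Pi\|^2.$$
The two instances of \eqref{ic} become
\begin{align}
(1-q)\big(\tfrac72y^2-4t+x\big)&\ge-\mu,\label{ca}\\
(1-q)\tfrac72y^2-(7+q)x+4qt&\ge-\mu,\label{cb}
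\end{align}
where
$$2\mu=4\rho^2-\|E_B\|^2-\frac{\|E_B-4\Pi\|^2}L=(2-b^2)\rho^2+\frac{(6-b^2)\rho^2-16d}{\kappa-1}.$$

We claim that $\mu\ge\varepsilon\rho^2/4$. If $\kappa\rho^2\ge32$, then $16d\le\kappa\rho^2$, which gives $2\mu\ge(1-b^2)\rho^2\ge\frac34\rho^2$. Otherwise $d=k=1$ and $b^2=\rho^2<32/\kappa\le\varepsilon/2$. In that case
$$16d\le\frac{2\kappa\rho^2}{1+\varepsilon}\le(2-\varepsilon)\kappa\rho^2,$$
which gives $2\mu\ge(\varepsilon-b^2)\rho^2\ge\varepsilon\rho^2/2$. The claim follows.

For $X\in\mathcal G_B$, inequality \eqref{rank} yields
$$\tfrac72y^2-4t+x\ge y^2-\gamma\rho y\ge-\gamma^2\rho^2/4,$$
which proves \eqref{ca}. The left side of \eqref{cb} is at least
$$3y^2-8|x|\ge2y^2-8\gamma\rho y\ge-8\gamma^2\rho^2=-\varepsilon\rho^2/4,$$
which proves \eqref{cb}.

Let $\phi$ be the interpolant, and set $f_B(X)=\phi(X)+\frac12\|X-X_0\|^2$. This function is $1$-strongly convex and $\kappa$-smooth on all symmetric matrices. It agrees with $f_0$ in value and gradient on $\mathcal G_B$. Also $\nabla f_B(X_B)=0$ and $f_B(X_B)=-2\rho^2$. In particular, none of the information given to the algorithm in advance depends on $B$.

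\medskip\noindent\textbf{Step 4: the estimates.}
Put $D_B(U)=\DIST(U,U_B)$ and $\bar D(U)=\mathbb ED_B(U)$. Since $U_B^TU_{-B}=I-B^TB$ is positive definite, the best rotation between $U_B$ and $U_{-B}$ is the identity. So $\DIST(U_B,U_{-B})=2\rho$. The triangle inequality gives $D_B(U)+D_{-B}(U)\ge2\rho$, and hence $\bar D(U)\ge\rho$ for every $U$.

The function $D_B(U)$ is $1$-Lipschitz in $B$. For each fixed $U$, the inequality
\begin{equation}\label{typ}
|D_B(U)-\bar D(U)|\le\delta\rho/4
\end{equation}
therefore fails with probability at most $2e^{-c\delta^2dr}$. Define $\hat D(U)=\bar D(U)$ when \eqref{typ} holds, and $\hat D(U)=D_B(U)$ otherwise. This satisfies \eqref{est}, because \eqref{typ} implies
$$1-\delta\le(1+\delta/4)^{-2}\le\frac{\bar D(U)^2}{D_B(U)^2}\le(1-\delta/4)^{-2}\le1+\delta.$$

\medskip\noindent\textbf{Step 5: counting queries.}
Fix the random seed of the algorithm. Run it for at most $T$ queries on the answers $f_0$, $\nabla f_0$ and $\bar D$. Its queries and output form a set of at most $T+1$ points that does not depend on $B$.

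Suppose every point $U$ in this set satisfies \eqref{typ} and $UU^T\in\mathcal G_B$. By induction on the queries, the run on the instance $B$ is then the same run. Its output has $D_B(U)\ge7\rho/8$, so it fails.

By \eqref{blind} and a union bound, the success probability averaged over $B$ and the seed is at most
$$4(T+1)\exp(-c\min\{\varepsilon,\delta^2\}\,dr).$$
Since $d\ge\kappa\rho^2/32$, Theorem 1 follows.\qed

\subsection{The upper bound}
\textbf{Step 1: one subspace captures part of the error.}
Let $Z$ be any factor with $\|Z-U\|\le\rho$, and suppose $D(U)\ge\rho/4$. Put $\Delta=Z-U$, and let $P_j$ be the projection onto $\mathcal V_j$. We claim that
\begin{equation}\label{capture}
\|P_j\Delta\|^2\ge j\beta^2\quad\text{for some }j\le\min\{n,J\}.
\end{equation}
We may define $\mathcal V_j$ for all $j\le n$, since the inequality itself forces $j\le J$.

By Lemma \ref{basic}, $g/2$ is $\ell$-smooth on a ball around $Z$ that contains all the projected gradient iterates. Since $G(Z)=0$, the initial gap of $g/2$ is at most $\ell\rho^2/2$. A step of length $a$ decreases $g/2$ by at least $\ell a^2/2$. So the shortest step has length at most $\rho/(400\ell)$.

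Put $V=U_+-U$. The optimality condition of the projection gives a number $\nu\ge0$ such that
\begin{equation}\label{kkt}
\|G(U_+)+\nu V\|\le2\ell\cdot\frac\rho{400\ell}=\frac\rho{200},
\end{equation}
and $\nu>0$ only if $\|V\|=\beta$.

Let $S$ and $E$ be as in Lemma \ref{basic} at the point $U_+$, and put $\Delta_+=Z-U_+=\Delta-V$. Since $\beta\le\rho/50$, we have $\|\Delta_+\|\le1.02\rho$ and $\|E\|\ge0.9\cdot0.23\rho\ge\rho/5$. There are two cases.

\emph{Case 1: $\ip S{\Delta_+\Delta_+^T}\ge-\frac12\ip SE$.}
By \eqref{id} and \eqref{coco},
$$-\ip{G(U_+)}{\Delta_+}\ge\tfrac14\|E\|^2\ge\rho^2/100.$$
With \eqref{kkt}, this gives $\nu\ip V{\Delta_+}>0$. Hence $\|V\|=\beta$ and $\ip V\Delta>\beta^2$. Since $V\in\mathcal V_1$, \eqref{capture} holds with $j=1$.

\emph{Case 2: $\ip S{\Delta_+\Delta_+^T}<-\frac12\ip SE$.}
Let $S_-=\sum_i\lambda_iw_iw_i^T$ be the negative part of $S$, with $\lambda_1\ge\dots\ge\lambda_n\ge0$. Its norm is the distance from $S$ to the positive semidefinite cone, so $\|S_-\|\le\|S-S^*\|$. Put $a_i=\|\Delta_+^Tw_i\|^2$. By \eqref{coco},
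\begin{equation}\label{mass}
\sum_i\lambda_ia_i>\tfrac12\ip SE\ge\frac{\|E\|\,\|S_-\|}{2\sqrt\kappa}\ge4\beta\rho\|S_-\|.
\end{equation}

Suppose that $a_1+\dots+a_j\le4j\beta^2$ for every $j$. Let $(a_i')$ be the sequence with partial sums $\min\{4j\beta^2,\|\Delta_+\|^2\}$. These dominate the partial sums of $(a_i)$. Moreover $0\le a_i'\le4\beta^2$ and $\sum_i a_i'\le\|\Delta_+\|^2$. Summation by parts and the Cauchy--Schwarz inequality give
$$\sum_i\lambda_ia_i\le\sum_i\lambda_ia_i'\le2\beta\|\Delta_+\|\,\|S_-\|,$$
which contradicts \eqref{mass}. So some $j$ has $\|P_j\Delta_+\|>2\beta\sqrt j$. Then $\|P_j\Delta\|\ge2\beta\sqrt j-\beta\ge\beta\sqrt j$, which proves \eqref{capture}.

\medskip\noindent\textbf{Step 2: the list contains a better point.}
Let $Z$ be any factor with $\|Z-U\|\le\rho$. We claim that some $U'\in\mathcal L(U,s)$ has $D(U')\le\rho/4$ or
\begin{equation}\label{gain}
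\|Z-U'\|^2\le\|Z-U\|^2-\frac{s}{5000\,r\kappa}.
\end{equation}
We use induction on $s$, noting that $\frac38\beta^2\ge1/(5000\kappa)$. If $D(U)\le\rho/4$, take $U'=U$. Otherwise take $j$ from \eqref{capture}.

If $jr<s$, then by \eqref{net} one of the points $U+\beta\sqrt j\,u$ reduces the squared distance to $Z$ by at least $\frac34j\beta^2\ge jr/(5000r\kappa)$. Apply the induction hypothesis at that point, with $s-jr$ in place of $s$.

If $jr\ge s$, the projection of $Z-U$ onto some piece has squared length at least $s\beta^2/(2r)$. Then \eqref{net} gives a reduction of $3s\beta^2/(8r)$. This proves the claim.

Next, the list has at most $A\cdot100^s$ points, counted with multiplicity, where $A=2J^2r$. Indeed, by induction its size is at most
$$1+\sum_{j\ge1}25^{jr}A\,100^{s-jr}+A\,25^s\le\Big(\frac14+\frac13+\frac14\Big)A\,100^s.$$
Each point costs $O(\Gamma^2)$ queries, and $J\le1600\Gamma$. So building the list costs at most $Cr\Gamma^4100^s$ queries.

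\medskip\noindent\textbf{Step 3: every round makes progress.}
By \eqref{est}, a point with $\hat D^2\le\rho^2/8$ has $D\le\rho/2$, so any output is correct. A point with $D\le\rho/4$ triggers the stopping rule.

Consider a round that starts with $D(U)\le\rho$ and does not stop. Let $Z$ be a factor nearest to $U$, and put $\Delta=Z-U$. Some listed point satisfies \eqref{gain}. From \eqref{est} we also have
\begin{align}
D(U')^2\le D(U)^2-6\delta\rho^2\ &\Longrightarrow\ U'\text{ passes},\label{complete}\\
U'\text{ passes}\ &\Longrightarrow\ D(U')^2\le D(U)^2-2\delta\rho^2.\label{sound}
\end{align}
For \eqref{complete}, both estimation errors are at most $\delta\rho^2$. For \eqref{sound}, use
$$(1-\delta)D(U')^2\le(1+\delta)D(U)^2-4\delta\rho^2\le(1-\delta)D(U)^2-2\delta\rho^2.$$

In Round A, the reduction in \eqref{gain} is at least $6\delta\rho^2$. So some point passes, and $D^2$ decreases by at least $2\delta\rho^2$.

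In Round B, \eqref{gain} gives a nonzero $W=U'-U$ with
$$2\ip W\Delta\ge\|W\|^2+36\delta^2\rho^2\ge12\delta\rho\|W\|.$$
Since $\Delta\in\mathcal H$, projecting $W$ onto $\mathcal H$ preserves $\ip W\Delta$ and does not increase $\|W\|$. Hence some direction $V$ has $\ip V\Delta\ge6\delta\rho^2$.

If the round ends in its second step, \eqref{sound} applies. Otherwise, every left singular vector $w$ of every direction satisfies $\|\Delta^Tw\|^2\le\delta$. This is immediate when $\delta\ge\rho^2$. When $\delta<\rho^2$, a violation would give, by \eqref{net}, a queried point with a reduction of $\frac34\delta\ge6\delta\rho^2$. That point would pass by \eqref{complete}.

It follows that $\|\Delta^TV\|^2\le\delta\rho^2$ for every direction $V$. Lemma \ref{rot}, \eqref{est} and $D(U-V)\le2\rho$ now give
$$-6\delta\rho^2\le\hat D(U-V)^2-\big(D(U)^2+\rho^2+2\ip V\Delta\big)\le4\delta\rho^2.$$
So the chosen direction has $\ip V\Delta\ge6\delta\rho^2-5\delta\rho^2=\delta\rho^2$, and
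$$D(U+\delta V)^2\le\|\Delta-\delta V\|^2\le D(U)^2-\delta^2\rho^2.$$

\medskip\noindent\textbf{Step 4: the total cost.}
Every completed round reduces $D^2$ by at least $\delta^2\rho^2$. So there are at most $1+\delta^{-2}\le1+(r\Gamma)^2$ rounds. Each costs at most $Cr\Gamma^4100^s$ queries, multiplied by $r5^r$ if the second step of Round B is used. The initial increase of $\delta$ adds at most $1$ to $\Lambda$. This proves the first two cases of Theorem 2.

In the third case, if $\delta\ge\rho^2$, the second step is skipped. Otherwise $\rho^2>\delta\ge\kappa^{-1/3}$, so $r\le\delta^2r\kappa\rho^2$ and the term $r$ is absorbed.\qed

\subsection{Below the critical radius}
Let $0<D=D(U)\le\rho$, and note that $\rho<1$. Use the notation of Lemma \ref{basic} with $Z$ nearest to $U$. Since $Z^T\Delta$ is symmetric, expanding gives
$$\|E\|^2=2\|Z\Delta^T\|^2+2\|U^T\Delta\|^2-\|\Delta^T\Delta\|^2\ge(2-\rho^2)D^2.$$
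Thus $\|\Delta\Delta^T\|\le\rho D\le\rho\|E\|/\sqrt{2-\rho^2}$. By \eqref{coco} and $S^*\succeq0$,
$$\ip S{\Delta\Delta^T}\ge-\|S-S^*\|\,\|\Delta\Delta^T\|\ge-(1-\theta)\ip SE.$$
Write $G=G(U)$. Then \eqref{id} gives $-\ip G\Delta\ge\frac\theta2\ip SE$. We also have $\ip SE\ge D^2$, so $G\ne0$. Moreover,
$$\|G\|^2\le2\|S^*\|_2\ip{S^*}{UU^T}+4\kappa(\tau+\rho^2)\ip{S-S^*}E\le4\Gamma\ip SE.$$
Therefore $-\ip G\Delta\ge\eta^*\|G\|^2$, where
$$\eta^*=\frac\theta{16\Gamma}+\frac{\theta D^2}{4\|G\|^2}.$$

The rest is the calculation of \cite{qiao}. By \eqref{est}, the step size $\eta$ satisfies $|\eta-\eta^*|\le\eta^*/2$. Hence
$$D(U-\eta G)^2\le D^2-(2\eta\eta^*-\eta^2)\|G\|^2\le D^2-\tfrac34(\eta^*)^2\|G\|^2\le\Big(1-\frac{3\theta^2}{64\Gamma}\Big)D^2.$$
The last step uses $(a+b)^2\ge4ab$. Induction on $k$ proves Theorem 3.\qed

\section{Tests}
We report no numerical experiments, but the theorems bear on the tests of \cite{qiao}. Those tests minimize $\|UU^T-A\|^2$ and use the true distance in the step size. They have $\kappa=1$ and $\delta=0$, and each of these values places them outside the hard regime.

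The hard instances closely imitate that test problem. The function \eqref{decoy} can be written as
$$f_0(UU^T)=4\|UU^T-A\|^2-d,\qquad A=\mathrm{diag}\big(I_r,\tfrac12I_d,0\big).$$
By \eqref{rank}, $U_0$ is a global minimizer of this function, with value $0$. An algorithm with far fewer queries than Theorem 1 requires sees, with high probability, only the values and gradients of this matrix factorization problem. It knows that the true optimal value is $-2\rho^2$, and its estimates show that it has not arrived, but it cannot find the direction to the solution.

\section{Conclusion}
With the tolerance allowed in \cite{qiao}, the initialization radius can be raised to asymptotically $\sqrt{8/\kappa}$. Beyond that radius, every algorithm restricted to rank-$r$ queries has worst-case cost exponential in $r$. In the ranges stated above, the optimal exponent is of order $\delta^2r\kappa\rho^2$, and exact distances remove it.

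One gap remains. When $\delta$ is small and either $\rho>1/4$, or $r$ is large and $\delta<\min\{\rho^2,\kappa^{-1/3}\}$, our upper and lower exponents can differ by a factor of up to $1/\delta$. We do not know which is correct there.

\end{document}
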